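\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\GM}{\texttt{Grow-Merge}}
\newcommand{\DFC}{\texttt{Cached-DFL}}

\begin{document}

\title{A Square-Root Law for Cached Model Averaging\\ under Worst-Case Mobility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In cached decentralized federated learning, mobile agents store a few models, exchange them when they meet, and average them. We determine, up to logarithmic factors, how the training time of the best such algorithm depends on the cache size under worst-case mobility. An algorithm may form convex combinations of models and take exact local gradient steps of size at most $1/L$. Its eviction rule, weights, randomness and metadata are arbitrary. Each of $N$ agents stores $C\ge4$ models. Agents meet in pairs on an unknown schedule, fixed in advance, that can carry information between any two of them within $D$ rounds. For an $L$-smooth, possibly nonconvex global loss with initial gap $\Delta$ and gradient heterogeneity $\varsigma$, the optimal number of rounds to reach an $\epsilon$-stationary point is
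\[
\widetilde\Theta\left(D\,\frac{L\Delta}{\epsilon^2}\left(1+\min\left\{\frac{\varsigma^2}{C\epsilon^2},\sqrt{\frac NC}\right\}\right)\right).
\]
The square root comes from a new cache policy that averages all $N$ models exactly in $O(D+D\sqrt{N/C})$ expected rounds, whereas relaying them takes $O(D+DN/C)$. The lower bound needs high dimension, $D\gtrsim\log^3N$, $\varsigma\gtrsim\epsilon$ and $L\Delta\gtrsim\epsilon^2$. It does not apply to methods that subtract or encode models.
\end{abstract}

\section{Introduction}

\subsection{Model Caching on Mobile Agents}
Federated learning alternates local training with model averaging~\cite{mcmahan}. In decentralized federated learning (DFL) on vehicles or robots there is no server, and the averaging has to be done through occasional encounters. Wang, Xiong, Cao, Li and Liu~\cite{wang} proposed \DFC{} for this setting. As in delay-tolerant networking~\cite{fall}, an agent carries other agents' models and hands them on. It also averages the contents of its cache to obtain its next model.

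Their experiments show two effects on non-i.i.d.\ data. Larger caches help, and the eviction rule matters: when vehicles and data are grouped by area, keeping the freshest models is inferior to reserving slots for each group. Their convergence bound does not depend on the cache size, and they leave the design of better caching and aggregation rules to future work.

\subsection{The Value of a Cache Slot}
We ask how fast the \emph{best} such rules can be when future encounters are unknown. Call $D$ consecutive rounds a \emph{window}, and suppose that in each window information can travel from every agent to every other. A cache with $C$ slots can relay about $C$ models per window, so about $N/C$ windows suffice for one exact average. A slot can also hold the average of many models, which suggests that far fewer windows might do. The difficulty is that copies of one model travel along many routes. They get counted an unpredictable number of times, and further averaging cannot take them out again.

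We find the exact exponent for \emph{averaging algorithms}. These use only convex combinations and exact local gradient steps of size at most $1/L$. Throughout, meetings are pairwise and the schedule is fixed in advance. The upper bounds assume $C\ge4$ and a known $D$. The lower bounds assume high dimension and $D\gtrsim\log^3N$. Our contributions are as follows.
\begin{enumerate}
\item We give a randomized cache policy, \GM, that delivers the exact average of all models to all agents in $O(1+\sqrt{N/C})$ expected windows on every schedule.
\item We show that no averaging algorithm does much better. For $R\lesssim\sqrt{N/C}/\log^2N$ windows, its worst-case squared error is at least that of a random sample of $O(CR\log N)$ agents. Client sampling is therefore nearly optimal almost until exact aggregation becomes possible.
\item We determine the worst-case training time of averaging algorithms for smooth nonconvex global losses within a factor $O(\log^2N)$, jointly in all parameters, when $\varsigma\gtrsim\epsilon$ and $L\Delta\gtrsim\epsilon^2$.
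\end{enumerate}

\begin{table}[h]
\centering
\caption{Notation. Logarithms are to base 2, and unmarked norms are Euclidean.}
\begin{tabular}{|c|l|}
\hline
\textbf{Symbol} & \textbf{Meaning}\\\hline
$N$ & Number of agents, $N\ge2$\\\hline
$C$ & Number of models stored by an agent, including its own\\\hline
$D$ & Length of a window, in rounds\\\hline
$F_i,\ F$ & Loss of agent $i$, global loss\\\hline
$L,\ \Delta,\ \varsigma$ & Smoothness, initial gap, heterogeneity\\\hline
$\epsilon$ & Target gradient norm\\\hline
\end{tabular}
\end{table}

\section{Background}

\subsection{Training Objective and Contacts}
Agent $i\in[N]$ has a differentiable loss $F_i:\R^d\to\R$, and the global loss is $F=\frac1N\sum_iF_i$. A \emph{schedule} specifies, for each round, a set of disjoint pairs of agents that meet. A \emph{journey} from $i$ to $j$ is a path from $i$ to $j$ whose edges are meetings in strictly increasing rounds. A schedule is \emph{$D$-flooding} if every window contains a journey from every agent to every other agent.

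The \emph{view} of an agent consists of its identity, the current round, and all meetings from which a journey has reached it, with their rounds and participants. This is everything that it could know about the schedule.

\subsection{DFL Training with Averaging Caches}
In an \emph{averaging algorithm}, each agent stores $C$ vectors of $\R^d$, initially zero. In every round, each meeting pair, and each agent that is alone, puts its stored vectors in a workspace. It then adds finitely many vectors to the workspace by the following operations.
\begin{itemize}
\item[(A)] Form a convex combination of vectors in the workspace.
\item[(G)] Form $x-\eta\nabla F_i(x)$, where $x$ is in the workspace, $i$ is a participant and $0\le\eta\le1/L$.
\end{itemize}
Finally, each participant keeps $C$ vectors from the workspace.

All choices may depend on the participants' views, on anything computed in their causal past, and on a random seed shared by all agents. For fixed losses, the choices are thus functions of the seed and the views. The schedule does not depend on the seed.

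\begin{remark}
\DFC{} with exact gradients and cache size $\mathcal C_{\max}$ is an averaging algorithm with $C=\mathcal C_{\max}+2$, provided that $\eta(L+\rho)\le1$ for its proximal parameter $\rho$. Indeed, its local step with anchor $x'$ equals
\[
(1-\eta\rho)\Big(x-\frac{\eta}{1-\eta\rho}\nabla F_i(x)\Big)+\eta\rho\,x'.
\]
The class contains both cache policies of~\cite{wang}, every staleness threshold, and every choice of convex aggregation weights. It also contains pairwise gossip with local steps.
\end{remark}

\begin{remark}
Momentum, gradient tracking and network coding are outside the class, because they subtract or encode vectors. Nonnegativity of the weights is essential to our lower-bound proofs, and we do not expect those bounds to survive without it.
\end{remark}

\section{Convergence Analysis}

\begin{definition}[Admissible Losses]
The losses $F_1,\dots,F_N$ are \emph{admissible} if $\nabla F$ is $L$-Lipschitz, $F(0)-\inf F\le\Delta$, and $\|\nabla F_i(x)-\nabla F(x)\|\le\varsigma$ for all $i$ and $x$.
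\end{definition}

As in~\cite{wang}, the smoothness constant concerns only the global loss. We do not assume convexity. Below, $c$ and $c'$ are positive absolute constants, with $c$ sufficiently small and $c'$ sufficiently large. Algorithms know all the numerical parameters.

\begin{theorem}[Training Time]\label{thm:train}
\leavevmode
\begin{enumerate}[(a)]
\item Let $C\ge4$ and $\epsilon^2\le L\Delta$. There is an averaging algorithm that, for all admissible losses and every $D$-flooding schedule, gives all agents a common model $\hat x$ with $\E\|\nabla F(\hat x)\|^2\le\epsilon^2$. Its expected number of rounds is at most
\[
c'D\,\frac{L\Delta}{\epsilon^2}\left(1+\min\left\{\frac{\varsigma^2}{C\epsilon^2},\sqrt{\frac NC}\right\}\right).
\]
\item Let $C\ge1$, and let $N$, $D/\log^3N$, $\varsigma/\epsilon$ and $L\Delta/\epsilon^2$ all be at least $c'$. There are admissible losses, in dimension at most $NL\Delta/\epsilon^2$, with the following property. For every averaging algorithm there is a $D$-flooding schedule on which, with probability at least $1/2$, every vector $x$ formed in the first
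\[
cD\,\frac{L\Delta}{\epsilon^2}\left(1+\min\left\{\frac{\varsigma^2}{C\epsilon^2\log N},\frac{\sqrt{N/C}}{\log^2N}\right\}\right)
\]
rounds has $\|\nabla F(x)\|\ge2\epsilon$.
\end{enumerate}
\end{theorem}

An output as in (a) has gradient norm below $2\epsilon$ with probability at least $3/4$. Hence (b) also bounds the expected time to produce such an output, after dividing by four.

The same threshold appears for a single aggregation, where the losses are quadratic.

\begin{theorem}[Aggregation Time]\label{thm:avg}
Let $F_i(x)=\frac12\|x-b_i\|^2$ and $L=1$. Write $\bar b=\frac1N\sum_ib_i$, and consider inputs with $\|b_i-\bar b\|\le\varsigma$ for all $i$. Let $R\ge1$ be an integer.
\begin{enumerate}[(a)]
\item Let $C\ge4$. On every $D$-flooding schedule, \GM{} gives $\bar b$ exactly to all agents in at most $c'(1+\sqrt{N/C})$ expected windows. Client sampling gives mean squared error at most $2\varsigma^2/(CR)$ in $R$ windows.
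\item Let $d\ge N$, $D\ge c'\log^3N$ and $R\le c\sqrt{N/C}/\log^2N$. There are inputs with the following property. For every averaging algorithm there is a $D$-flooding schedule on which, with probability at least $1/2$, every vector $x$ formed in the first $RD$ rounds has
\[
\|x-\bar b\|^2\ge\frac{c\,\varsigma^2}{CR\log N}.
\]
\end{enumerate}
\end{theorem}

\subsection{Proof Sketch}
The two constructions are in Sections~\ref{sec:gm} and~\ref{sec:hard}. Appendix~\ref{app} contains the complete proofs.

\noindent\textbf{Step 1:} We keep $k$ averages over disjoint groups of agents and let each be carried by $O(N/k)$ agents. In every window, each average reaches an agent outside its carriers. It either finds room for one more copy or collides with another average.

\noindent\textbf{Step 2:} An $\Omega(k/N)$ fraction of the colliding averages can be merged without counting anything twice. Halving $k$ therefore costs $O(N/k)$ windows. Relaying the survivors costs about $k/C$ windows, and the two costs balance at $k=\sqrt{NC}$.

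\noindent\textbf{Step 3:} For the lower bound, we place the data on $k$ islands. Whatever leaves an island is mixed with the outputs of shared decoy islands, and its carrier cannot tell which input is the rare one. As a result, only $O(C\log N)$ islands per window escape being outweighed.

\noindent\textbf{Step 4:} The mixing uses up $O(k\log^3N)$ agents per window. It can be kept up for about $N/(k\log^3N)$ windows, which gives the same balance up to logarithms.

\noindent\textbf{Step 5:} We chain $\Theta(L\Delta/\epsilon^2)$ aggregation problems into one loss. Each of them produces gradients only after the previous one has been approximately solved.

\section{Realization of \GM}\label{sec:gm}

The agents maintain a partition of $[N]$ into $k$ \emph{groups}. The \emph{model} of a group is the mean of its members' inputs. Group $a$ has a nonempty set $V_a$ of \emph{carriers}, who store its model in slot~1. Carriers need not be members. The sets $V_a$ are disjoint, and an agent in none of them is \emph{free}. Everybody knows the partition and the carrier sets. Initially each agent is a group and carries itself.

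Models are always combined with weights proportional to group sizes, so combining the models of several groups gives the model of their union. Algorithm~\ref{alg} reduces the number of groups to at most $K_0=\lceil\sqrt{NC}\rceil$ and then relays what remains. Ties are broken by a fixed rule.

\begin{algorithm}[t]
\caption{\GM}\label{alg}
\begin{algorithmic}[1]
\While{$k>K_0$}
\State Let $K\in\{K_0,2K_0,4K_0,\dots\}$ satisfy $K<k\le2K$, and put $s=\lceil2N/K\rceil$.
\State Use the seed to choose a uniformly random \emph{delegate} in each $V_a$.
\State \textbf{Offer} (one window). Each carrier offers its model to the first agent it meets outside its own carrier set. Let $A_j$ consist of the groups offered to $j$ and the group carried by $j$, if any. Let $Z_j$ consist of the groups offered to $j$ by their delegates.
\State During this window, $j$ keeps in slots 2 and 3 the models of a uniformly random subset of $A_j$ of size $\min\{2,|A_j|\}$. It uses reservoir sampling, independently of other agents. In slot 4 it keeps the combined model of $Z_j$.
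\State \textbf{Report} (one window). Each $j$ floods the names of its sampled groups, and $Z_j$.
\State Select either a largest family of disjoint sampled pairs, or all sets $Z_j$ with $|Z_j|\ge2$, whichever would remove more groups. The agents storing these sets are \emph{selected}.
\State If a group lies in no selected set but has a selected carrier, add it to the set of one such carrier.\label{line:add}
\State \textbf{Merge.} Each selected set becomes one group. Its selected agent is the only carrier, and all unselected carriers of the old groups become free.
\State \textbf{Grow.} Each group $a$ that lay in no $A_j$ of size at least 2 and has $|V_a|<s$ recruits one previously free agent $j$ with $A_j=\{a\}$.
\EndWhile
\State Flood the remaining models, $C-2$ per window, in slots $3,\dots,C$. Every agent accumulates them in slot 2.
\end{algorithmic}
\end{algorithm}

All vector operations are convex combinations. The sets $Z_j$ are disjoint, because a delegate makes at most one offer. Apart from the seed and the clock, the metadata therefore take $O(N\log N)$ bits per agent, independently of $d$.

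\section{A Hard Mobility Pattern with Grouped Data}\label{sec:hard}

\subsection{Islands and Ownership}
Let $k=2^n-1\ge31$ satisfy $8kn^3\le N$, and let $D\ge c'\log^3N$. Form $k$ \emph{islands}, each with $\nu=\lceil N/(2k)\rceil$ \emph{residents}. Then $N/2\le k\nu\le3N/4$. Put $\lambda=N/(k\nu)\in[1,2]$ and define vectors in $\R^k$ by
\begin{equation}\label{eq:b}
b_i=\begin{cases}\lambda\sqrt k\,e_a&\text{if $i$ is a resident of island $a$},\\0&\text{otherwise}.\end{cases}
\end{equation}
Their mean is the unit vector $u=\mathbf 1/\sqrt k$. Moreover, $\|b_i-u\|\le2\sqrt k$ and $\|b_i-u\|_1\le3\sqrt k$.

We describe a random schedule that does not depend on the algorithm. It consists of \emph{phases}, and
\[
Q=\lfloor N/(8kn^3)\rfloor\ge1
\]
consecutive phases form a \emph{season}. Each agent is either \emph{public} or \emph{owned} by an island. These labels belong to the construction and are not announced to the agents. At the start of a season, each island owns its residents and everybody else is public. A public agent that meets an agent owned by $a$ becomes owned by $a$. Agents owned by different islands never meet. One public agent is set aside as the \emph{hub} and is never chosen for another role.

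\subsection{One Phase}
A set of agents \emph{synchronizes} by gathering along a binary tree and then broadcasting. This creates journeys between all its members in at most $2\lceil\log N\rceil$ rounds. A phase has four parts.
\begin{enumerate}
\item The public agents synchronize, and so do the agents owned by each island.
\item One resident of each island meets a distinct public agent, which becomes the island's \emph{courier}. All islands are now \emph{waiting}.
\item Levels $\ell=0,\dots,n-1$ are run as described below.
\item The public agents synchronize. One resident of each island meets a distinct public agent. Then the agents owned by each island synchronize.
\end{enumerate}

\paragraph{The trees of level $\ell$.}
Put $m=2^\ell$. The \emph{helper pool} consists of the agents that are public at the start of the level, except the hub. Draw a uniformly random ordered list of $m$ distinct waiting islands, the \emph{decoys}. They stop waiting, and their couriers are \emph{released}, which means that they are declared public.

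The \emph{public tree} is a complete binary tree with $m$ leaves. Its $p$th leaf is held by the courier of the $p$th decoy. Each island $a$ that is still waiting draws an independent uniform position $q_a\in[m]$. Its \emph{hybrid tree} is obtained from the public tree by replacing leaf $q_a$ with a private leaf held by $a$'s courier, and the ancestors of that leaf with new private nodes. All other nodes are shared with the public tree. A public node may thus have many parents.

\paragraph{Evaluating the trees.}
The internal nodes are evaluated height by height, with $n+1$ rounds for each height. There are at most $k$ nodes at a given height, counting public and private ones. They receive distinct, uniformly random \emph{addresses} in $\{0,1\}^n$.

Let $v$ be a node of the preceding height, and let $H(v,\emptyset)$ be its holder. For every proper prefix $\sigma$ of the address of a parent of $v$, agent $H(v,\sigma)$ meets a new helper in round $|\sigma|+1$. We set $H(v,\sigma0)=H(v,\sigma)$ and let $H(v,\sigma1)$ be the helper. Throughout the level, helpers are drawn from the pool uniformly without replacement. In round $n+1$, for each node with address $\sigma$, left child $v$ and right child $v'$, agent $H(v,\sigma)$ meets $H(v',\sigma)$ and becomes the holder of the node.

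These rounds make one copy of a public node for each of its parents. A private node has only one parent, but its copy goes through the same kind of history. When all heights are done, the holder of the root of $a$'s hybrid tree becomes $a$'s courier. In one further round, the holder of the public root meets the hub.

\begin{lemma}\label{lem:schedule}
The construction never runs out of public agents. If each phase is padded with idle rounds to length $\lfloor D/2\rfloor$, every outcome is a $D$-flooding schedule.
\end{lemma}

\subsection{Discussions}
Theorem~\ref{thm:train} has two regimes, up to logarithms and above the floor of one window per gradient step. If $\varsigma^2/\epsilon^2\le\sqrt{NC}$, a cache is worth a minibatch of $C$ clients per window, and time falls as $1/C$. At higher accuracy it pays to cache partial averages, and time falls as $1/\sqrt C$.

The square root is the cost of not knowing the future. If the schedule is known, each agent can pass on its accumulated average at the last moment in the window when it can still start a journey to agent~1. A second window then broadcasts the exact mean.

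\section{Related Work}
Convergence bounds for DFL on time-varying networks are usually expressed through mixing matrices~\cite{koloskova}. Optimal rates in those terms were obtained by Kovalev et al.~\cite{kovalev} and by Huang and Yuan~\cite{huang}. Recent work treats row-stochastic networks~\cite{liang} and mobility~\cite{jahani}. Tyurin and Richt\'arik~\cite{tyurin} obtain rates in terms of communication delays by using spanning trees. None of these results determines the dependence on a cache size under unknown contacts.

Memoryless averaging on undirected time-varying graphs can halve the error in $O(N^2)$ connectivity periods~\cite{nedic}. Olshevsky and Tsitsiklis~\cite{olshevsky} proved a quadratic lower bound for a class of such rules and asked how much additional memory helps. Theorem~\ref{thm:avg} answers a version of that question for convex combinations, with time measured in flooding windows and with metadata allowed.

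For exact averaging in our model, the best earlier bound that we know is $O(1+N/C)$ windows, by token forwarding as in Kuhn, Lynch and Oshman~\cite{klo}. Sublinear aggregation algorithms with short messages are known when the network is connected and stable over intervals~\cite{jahja,hou}, which sporadic contacts are not. Bramas, Masuzawa and Tixeuil~\cite{bramas} study online aggregation over pairwise contacts when each agent transmits once. Haeupler and M\'edard~\cite{haeupler} study dissemination with small coded buffers.

Several of our ingredients have precedents. A cap on the number of copies is used in spray-and-wait routing~\cite{spray}. The harm done by shared decoys resembles the confounding by common predecessors that Dasaratha and He~\cite{dasaratha} found in social learning. Chained nonconvex losses are due to Carmon et al.~\cite{carmon}, and perturbing only the front of the chain is due to Arjevani et al.~\cite{arjevani}. The sampling half of our upper bound is standard stochastic gradient descent~\cite{ghadimi}.

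\section{Conclusion \& Future Work}
For averaging algorithms under worst-case pairwise mobility, we have determined the effect of the cache size on aggregation and on nonconvex training, up to logarithmic factors and in the stated parameter ranges. The results are asymptotic, and we have not optimized the constants. It remains to close the $\log^2N$ gap, and to find the corresponding laws for deterministic policies, for noisy local gradients, and for losses that are individually $L$-smooth.

\appendix
\section{Convergence Analysis: Proofs}\label{app}

\subsection{Proof of Theorem~\ref{thm:avg}(a)}
Operation (G) with $\eta=1$ loads $b_i$ into slot~1. Consider one iteration of Algorithm~\ref{alg}, conditioned on the state at its start. Since the schedule is fixed, the offers and the sets $A_j$ are determined. Put $r_j=|A_j|$. Call a group \emph{crowded} if it lies in some $A_j$ with $r_j\ge2$, and let $q$ be the number of crowded groups.

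\paragraph{Correctness.}
The selected sets are disjoint, and each selected agent can form the combined model of its set. By line~\ref{line:add}, any group that a selected agent carries is merged somewhere, so overwriting its slot~1 loses nothing. Only crowded groups are merged.

Every group $a$ makes an offer. Indeed, $k\ge2$, so some journey in the window leaves $V_a$. If $a$ is not crowded, a recipient $j$ of its offer has $A_j=\{a\}$. This agent is free, is not selected, and holds the model of $a$. Different uncrowded groups have different recipients, so the Grow step is possible. All invariants of Section~\ref{sec:gm} are preserved, and the last line computes $\bar b$. Since $s$ never decreases, we always have $|V_a|\le s$.

\paragraph{Expected progress.}
Let $X$ be the decrease in $k$. We claim that
\begin{equation}\label{eq:merge}
\E X\ge q/(64s).
\end{equation}
A group has at most $s$ carriers and makes at most $s$ offers, so it lies in at most $2s$ sets $A_j$.

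First consider the agents with $2\le r_j\le16s$. For the analysis only, activate the pair of each such agent independently with probability $r_j/(16s)$. A given group in $A_j$ then lies in an active pair at $j$ with probability $1/(8s)$. Given an active pair at $j$, the probability that another active pair intersects it is at most $2\cdot2s/(8s)=1/2$. The largest family of disjoint sampled pairs thus has expected size at least
\[
\sum_{j:\,2\le r_j\le16s}\frac{r_j}{32s}.
\]

Next consider an agent with $r_j>16s$. Each group offered to it belongs to $Z_j$ with probability at least $1/s$. Hence $\E(|Z_j|-1)\ge(r_j-1)/s-1\ge r_j/(2s)$. Merging the sets $Z_j$ therefore removes at least $\sum_{j:\,r_j>16s}r_j/(2s)$ groups in expectation.

The better choice removes at least the average of the two amounts. Since $\sum_{j:\,r_j\ge2}r_j\ge q$, this proves~\eqref{eq:merge}.

\paragraph{Number of iterations.}
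Fix $K$ and its value of $s$. Let $f$ be the number of free agents, and put $\Phi=66sk+f$. The merges involve at most $2X$ old groups, so they free at most $2sX$ agents. At most $N/s\le K/2$ groups have $s$ carriers, so at least $K/2-q$ groups recruit an agent. By~\eqref{eq:merge}, the expected decrease of $\Phi$ is at least
\[
(66s-2s)\,\E X+K/2-q\ge K/2 .
\]
When this value of $K$ is first used, $\Phi\le132sK+N\le397N$, because $sK\le2N+K\le3N$. Also $\Phi\ge0$ always. Summing the expected decreases shows that at most $794N/K$ iterations use this $K$, in expectation. Summing over $K$ gives at most $1588N/K_0\le1588\sqrt{N/C}$ iterations of two windows each. The final relay takes at most $\lceil K_0/(C-2)\rceil=O(1+\sqrt{N/C})$ windows.

\paragraph{Client sampling.}
In each window, the seed chooses $C-2$ independent uniform agents. Their inputs are flooded, and everybody keeps the running mean. After $R$ windows the mean squared error is at most $\varsigma^2/((C-2)R)\le2\varsigma^2/(CR)$. \qed

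\subsection{Proof of Theorem~\ref{thm:train}(a)}
Suppose that all agents hold $x_t$, starting with $x_0=0$. Agent $i$ uses $x_t-\nabla F_i(x_t)/L$ as its input. There are two ways to obtain a common $x_{t+1}$. \GM{} averages all inputs in $O(1+\sqrt{N/C})$ expected windows. Client sampling averages $B=1+\lceil2\varsigma^2/\epsilon^2\rceil$ inputs in $\lceil B/(C-2)\rceil$ windows, with one slot for the agent's input and one for the running mean. We use whichever has the smaller bound.

In both cases $x_{t+1}=x_t-g_t/L$, where, given $x_t$, the vector $g_t$ has mean $\nabla F(x_t)$ and variance at most $\epsilon^2/2$. Smoothness gives
\[
\E F(x_{t+1})\le\E F(x_t)-\frac1{2L}\E\|\nabla F(x_t)\|^2+\frac{\epsilon^2}{4L}.
\]
Let $T=\lceil4L\Delta/\epsilon^2\rceil$, and stop at an independent uniform index in $\{0,\dots,T-1\}$. Summing over $t$ gives $\E\|\nabla F(\hat x)\|^2\le2L\Delta/T+\epsilon^2/2\le\epsilon^2$. \qed

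\subsection{Proof of Lemma~\ref{lem:schedule}}
Helpers are distinct and addresses are distinct, so the meetings of each round are disjoint. Each copy of a node is used by one parent. Evaluating a public node involves only public agents. Evaluating a private node of island $a$ transfers $n$ helpers and the holder of one public copy to $a$. In particular, agents owned by different islands never meet.

An island has at most $n^2/2$ private internal nodes in a phase. It therefore acquires at most $2+(n+1)n^2/2\le n^3$ agents per phase. A season starts with at least $N/4$ public agents and loses at most $Qkn^3\le N/8$ of them. At least $N/8\ge kn^3$ remain. This covers the hub and the at most $2kn(n-1)$ helpers of a level, and also the $k$ agents needed in each of parts 2 and~4.

A phase takes $O(n^3+\log N)$ rounds, which is at most $\lfloor D/2\rfloor$. Since $k=\sum_{\ell<n}2^\ell$, every island is a decoy at exactly one level. The agents that it owned at the start of the phase reach the hub through its successive couriers and then the public tree. The other agents reach the hub in part~1. The hub reaches everybody in part~4. Finally, every window contains a whole phase. \qed

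\subsection{What Leaves the Islands}
Run any averaging algorithm, on any fixed losses, on the random schedule of Section~\ref{sec:hard}. Assume that its step sizes lie in $[0,1]$. For the analysis, attach to every vector a \emph{trace} in $\R^k_{\ge0}$ by the following rules.
\begin{itemize}
\item Initial vectors have trace zero.
\item Operation (A) combines the traces with the same weights as the vectors.
\item Operation (G) at agent $i$ sends a trace $w$ to $(1-\eta)w+\eta\beta b_i$. Here $b_i$ is given by~\eqref{eq:b}, and $\beta\in[0,1]$ may be any function of the past.
\end{itemize}
We also maintain a set $E$ of \emph{exposed} islands, initially empty, and the convex cone
\[
\cK_E=\Big\{w\in\R^k_{\ge0}:\ \sum_{a\notin E}w_a\le\sum_{a\in E}w_a\Big\}.
\]
The cone grows with $E$ and contains $e_a$ for $a\in E$. A courier is \emph{loaded} if one of its stored traces is outside $\cK_E$. When the couriers of a level are released, the islands of the loaded ones are added to $E$.

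If this makes $|E|\ge k/16$, an \emph{overflow} occurs. Immediately after an overflow, and at the start of every season after the first, we \emph{reset}: all stored traces become zero and $E$ becomes empty. Resets affect neither the algorithm nor the schedule.

\begin{lemma}\label{lem:trace}
\leavevmode
\begin{enumerate}[(a)]
\item Every trace $w$ lies in $S=\operatorname{conv}\{0,b_1,\dots,b_N\}$ and satisfies $\|w-u\|^2\ge1/2$.
\item The expected number of overflows in the first $P$ phases is at most $P\min\{1,32Cn/k\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The rules preserve membership in $S$. They also preserve the following invariant:
\begin{equation}\label{eq:inv}
\text{public agents have traces in }\cK_E,\qquad\text{agents owned by $a$ have traces in }\cK_E+\R_{\ge0}e_a .
\end{equation}
Indeed, both sets are convex cones, public agents have $b_i=0$, and agents with different owners never meet. When the courier of $a$ is released, either its traces are already in $\cK_E$ or $a$ is added to $E$. After a reset the invariant is trivial.

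Thus every trace lies in $\cK_{E\cup\{a\}}$ for some $a$, and $|E\cup\{a\}|\le k/16+1\le k/8$. By the Cauchy--Schwarz inequality,
\[
\langle u,w\rangle\le\frac2{\sqrt k}\sum_{a'\in E\cup\{a\}}w_{a'}\le\frac{\|w\|}{\sqrt2}.
\]
Hence $\|w-u\|^2\ge\|w\|^2-\sqrt2\,\|w\|+1\ge1/2$.

(b) Residents meet nobody during part~3 of a phase. After an overflow, the traces of all non-residents therefore stay zero until that part ends. So a phase has at most one overflow.

We claim that, after level $\ell\le n-2$, the expected fraction of loaded couriers among the waiting islands is at most $C/m$, where $m=2^\ell$. Condition on the seed and on all random choices before this level. This fixes $E$, the helper pool, and all views and traces at the start of the level.

After the decoys are drawn, choose an island $a$ uniformly among those still waiting, and put $q=q_a$. Let $Y=(Y_1,\dots,Y_m)$ list the islands at the leaves of its hybrid tree. The decoy list followed by $a$ is a uniform list of $m+1$ distinct islands among those waiting at the start of the level, and it is independent of $q$. Therefore $Y$ is independent of $q$.

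Let $Z$ record the addresses of the internal nodes of this hybrid tree, and the $n$ helpers on the copy path along each of its edges. Given the decoys, $a$ and all positions, these addresses form a uniform injection at each height. Given the addresses, the helpers form a uniform injection from $(2m-2)n$ roles into the pool. These laws do not depend on $q$. Hence $(Y,Z)$ is independent of $q$.

A helper has no earlier meeting in the level. The meetings of this level in the view of the new courier are therefore exactly those on the copy paths and at the nodes of its hybrid tree. So $(Y,Z)$ determines its view, and with it every weight and step size used to produce its $C$ vectors.

By~\eqref{eq:inv}, we can write each trace held at the start of the level by the courier of a waiting island $a'$ as $g+\theta e_{a'}$, with $g\in\cK_E$ and $\theta\ge0$. Fix such decompositions before the decoys are drawn, taking $\theta=0$ if the courier is not loaded. The helpers' traces are in $\cK_E$, and no resident takes part in the tree. In the absence of an overflow, each trace of the new courier is thus
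\[
g+\sum_{p=1}^m\theta_pe_{Y_p},\qquad g\in\cK_E,\quad\theta_p\ge0.
\]
The coefficients $\theta_p$ are obtained from the fixed decompositions, weights and step sizes. They are functions of $(Y,Z)$, whether or not an overflow occurs.

Let $E'$ be the exposed set after the release. For $p\ne q$, the island $Y_p$ is a decoy, so $\theta_p>0$ implies $Y_p\in E'$. The displayed trace is therefore in $\cK_{E'}$ unless
\[
\theta_q>\sum_{p\ne q}\theta_p .
\]
For each of the $C$ stored vectors, at most one position has this property. Since $q$ is uniform given $(Y,Z)$, the property holds for some stored vector with probability at most $C/m$. If an overflow occurs, the courier is not loaded at all. An unloaded courier stays unloaded while it is alone. This proves the claim.

Level $\ell+1$ draws $2m$ uniform waiting islands, so it exposes at most $2C$ islands in expectation. Level~0 exposes at most one. A phase thus exposes at most $2Cn$ islands in expectation. Each overflow requires at least $k/16$ exposures since the last reset, which proves (b).
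\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg}(b)}
Let $k=2^n-1$ be the least number of this form with $k\ge192\,CR\log N$. Then $k\le385\,CR\log N$. For $c\le1/100$, the assumption on $R$ gives $24Rk\log^3N\le N$. Hence $n\le\log N$ and $Q\ge3R$. The first $RD$ rounds lie within the first $3R$ phases, and so within the first season.

Take the inputs~\eqref{eq:b}, padded with zero coordinates, and take $\beta=1$. Until the first overflow, each vector equals its trace. By Lemma~\ref{lem:trace}(b), an overflow occurs in these phases with probability at most $96RCn/k\le1/2$. Otherwise every vector has $\|x-u\|^2\ge1/2$.

Multiplying the inputs by $\varsigma/(2\sqrt k)$ makes their heterogeneity at most $\varsigma$ and the squared error at least $\varsigma^2/(8k)$. The probability is over the schedule and the seed, which are independent. Some fixed schedule therefore gives probability at least $1/2$ over the seed alone. \qed

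\subsection{A Chain of Aggregation Problems}
Fix a smooth odd function $h$ with $h(t)=t$ on $[-2,2]$, $0\le h'\le1$ and $|h|\le3$, which is constant on $[4,\infty)$. It acts on vectors coordinatewise. Fix a smooth nonincreasing function $\gamma$ that equals 1 on $(-\infty,1/4]$ and 0 on $[1/2,\infty)$. For $y\in\R^k$, put
\[
\Gamma(y)=\gamma(\|y-u\|^2)^2,\qquad G(y)=\langle u,h(y)\rangle .
\]
Then $\|\nabla\Gamma\|^2\le c_2\Gamma$ for an absolute constant $c_2$, and $\|\nabla G\|\le1$.

For $x=(x^1,\dots,x^J)\in(\R^k)^J$, write $\Gamma_0=1$, $\Gamma_j=\Gamma(x^j)$ and $\Pi_j=\prod_{l=j}^J(1-\Gamma_l)$, with $\Pi_{J+1}=1$. Define
\begin{align*}
F(x)&=\sum_{j=1}^J\Big[\tfrac12\|x^j\|^2-\Gamma_{j-1}\big(3+h(G(x^j))\big)\Big],\\
F_i(x)&=F(x)-\sum_{j=1}^J\Gamma_{j-1}\Pi_j\,\langle b_i-u,h(x^j)\rangle .
\end{align*}
The mean of the $b_i$ is $u$, so the mean of the $F_i$ is $F$.

\begin{lemma}\label{lem:chain}
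There are absolute constants $L_0,c_0\ge1$ for which the following hold.
\begin{enumerate}[(a)]
\item $\nabla F$ is $L_0$-Lipschitz, $F(0)-\inf F\le6J$, and $\|\nabla F_i-\nabla F\|\le c_0\sqrt k$ everywhere.
\item If $\|x^J-u\|>1/2$, then $\|\nabla F(x)\|\ge1/2$.
\item Suppose that $x^j\in S$, that $\|x^j-u\|^2\ge1/2$, and that $x^l=0$ for $l>j$. Then $\nabla_lF_i(x)=0$ for $l>j$, and $\nabla_jF_i(x)=x^j-\beta b_i$ for some $\beta\in[0,1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The functions $\Gamma$ and $h\circ G$, their gradients and their Hessians are bounded in norm by absolute constants. The Hessian of $F$ is block tridiagonal with bounded blocks, which gives $L_0$. Also $F(0)\le0$ and $F\ge-6J$.

Put $\delta_j=\langle b_i-u,h(x^j)\rangle$ and $\delta_{J+1}=0$. Then $|\delta_j|\le9\sqrt k$ and $\|\nabla\delta_j\|\le2\sqrt k$. Telescoping gives $\sum_{j=1}^{J+1}\Gamma_{j-1}\Pi_j=1$. The part of $\nabla(F-F_i)$ that comes from differentiating the $\delta_j$ therefore has norm at most $2\sqrt k$. For the other part, regard the $\Gamma_l$ as variables. Then
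\[
\frac{\partial(F-F_i)}{\partial\Gamma_l}=\Pi_{l+1}\Big(\delta_{l+1}-\sum_{j=1}^l\delta_j\,\Gamma_{j-1}\prod_{r=j}^{l-1}(1-\Gamma_r)\Big).
\]
The weights in the inner sum add to one, so the absolute value is at most $18\sqrt k\,\Pi_{l+1}$. This part of the gradient has squared norm at most $324kc_2\sum_l\Gamma_l\Pi_{l+1}\le324kc_2$.

(b) Let $j$ be the first index with $\|x^j-u\|>1/2$, and put $y=x^j$. Then $\Gamma_{j-1}=1$. Since $\gamma'\le0$ and $3+h\ge0$,
\[
\nabla_jF(x)=y-h'(G(y))\nabla G(y)+\alpha(y-u)\qquad\text{for some }\alpha\ge0 .
\]
If $\|y\|\le2$, this equals $(1+\alpha)(y-u)$. If $\|y\|>2$, its inner product with $y/\|y\|$ is at least $\|y\|-1>1$.

(c) For $l\ge j$, both $\Gamma$ and $\nabla\Gamma$ vanish at $x^l$. This gives the claim for $l>j$, and it gives $\Pi_j=1$. Since $x^j\in S$, we have $0\le G(x^j)\le\langle u,x^j\rangle\le\lambda\le2$, so $h'(G(x^j))=1$. The terms containing $u$ cancel, and
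\[
\nabla_jF_i(x)=x^j-\Gamma_{j-1}\nabla_j\langle b_i,h(x^j)\rangle .
\]
For a resident of island $a$, take $\beta=\Gamma_{j-1}h'(x^j_a)$. For any other agent $b_i=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:train}(b)}
Let $J=\lfloor L\Delta/(96L_0\epsilon^2)\rfloor$, and let $k=2^n-1$ be the largest number of this form that does not exceed
\[
k^*=\min\left\{\frac{\varsigma^2}{16c_0^2\epsilon^2},\ \frac{\sqrt{NC}}{\log N},\ \frac N{8\log^3N}\right\}.
\]
For large $c'$ we have $J\ge4$ and $k\ge\max\{31,k^*/3\}$. Also $n\le\log N$ and $8kn^3\le N$, so Section~\ref{sec:hard} applies.

Put $z=4L_0\epsilon/L$ and use the losses $\hat F_i(x)=(Lz^2/L_0)F_i(x/z)$. Their gradients are $4\epsilon\nabla F_i(x/z)$. They are admissible by Lemma~\ref{lem:chain}(a), and their dimension is $Jk\le NL\Delta/\epsilon^2$. After dividing all vectors by $z$, an averaging algorithm for the $\hat F_i$ becomes one for the $F_i$ with step sizes at most $1/L_0\le1$. It suffices to show that its vectors have $\|\nabla F\|\ge1/2$.

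Let $j$ be one plus the number of resets so far. We choose the numbers $\beta$ in the trace rules so that the following holds while $j\le J$:
\begin{center}
\emph{block $j$ of every vector equals its trace, and all later blocks are zero.}
\end{center}
This is true initially, and (A) preserves it. For (G), Lemma~\ref{lem:trace}(a) verifies the hypotheses of Lemma~\ref{lem:chain}(c). That lemma supplies $\beta$ and shows that the later blocks remain zero. At a reset, block $j+1$ of every vector is zero, and so are the new traces. Once $j>J$, we take $\beta=0$.

While $j\le J$, the last block of each vector is either zero or a trace. Its distance from $u$ then exceeds $1/2$, and Lemma~\ref{lem:chain}(b) gives $\|\nabla F\|\ge1/2$. It remains to count resets. Put
\[
\Lambda=\min\Big\{Q,\ \max\Big\{1,\frac k{32Cn}\Big\}\Big\}\ge1,\qquad P=\lfloor J\Lambda/4\rfloor\ge J\Lambda/8 .
\]
By Lemma~\ref{lem:trace}(b), the expected number of resets in the first $P$ phases is at most
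\[
P/Q+P\min\{1,32Cn/k\}\le2P/\Lambda\le J/2 .
\]
With probability at least $1/2$ there are fewer than $J$ of them. In that case all gradients are large for $P\lfloor D/2\rfloor\ge DJ\Lambda/24$ rounds.

Finally, let $r=\sqrt{N/C}/\log^2N$. The choice of $k$ gives $Q\ge\max\{1,r/16\}$ and
\[
\frac k{32Cn}=\Omega\left(\min\left\{\frac{\varsigma^2}{C\epsilon^2\log N},\ r,\ r^2\right\}\right).
\]
If $r\ge1$, the term $r^2$ can be dropped. If $r<1$, the bound $\Lambda\ge1$ suffices. In both cases
\[
\Lambda=\Omega\left(1+\min\left\{\frac{\varsigma^2}{C\epsilon^2\log N},\ r\right\}\right).
\]
Fixing the schedule as in the proof of Theorem~\ref{thm:avg}(b) completes the proof. \qed

\end{document}
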